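# Accelerated methods at roots of corank one: the cost of multiplicity for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a deterministic method that evaluates a function and its Jacobian matrix can converge to a root of corank one and multiplicity $\mu$ of a real analytic system of $n\ge2$ equations. As $\mu\to\infty$, the logarithm of the best order per evaluation lies between $\ln2-o(1)$ and $\ln\beta_n+o(1)$ times $\ln\ln\mu/\ln\mu$, where $2<\beta_n\le2+2^{2-n}$. For $n=2$ the upper constant, $\ln3$, is attained. In addition, $\Theta(\ln\mu)$ evaluations per step are necessary and sufficient for an iteration without memory to be superlinear on a full neighborhood of every such root. Thus, in contrast with the scalar case, no such method has an order per evaluation that stays away from 1 for all multiplicities.

*Keywords:* Nonlinear systems; Newton's method; Singular Jacobian; Convergence order; Efficiency index

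## 1. Introduction

In this paper, we determine how much of the acceleration available at a regular root of a nonlinear system survives when the Jacobian matrix has corank one. Cordero, Hueso, Martínez and Torregrosa [1] double the order of a method by composing it with Newton's method. From the Midpoint method (MP) they obtain a scheme of order 6 (NM) and a reduced scheme of order 5 (RNM). Their theorems require a nonsingular Jacobian matrix at the root. In their test problem (f) this matrix has corank one, and all the methods tested show order 1.

For a single equation the difficulty is removed by Schröder's quotient $f/f'$, whose zeros are simple (see [2]). The secant method applied to it has order $(1+\sqrt5)/2$ at a zero of any multiplicity. For systems, superlinear schemes that use only the function and its Jacobian matrix are known under nondegeneracy conditions on higher derivatives (see [3,4] and the survey [5]). Deflation [6] and the corank-one methods of [7,8] converge quadratically, but they use derivatives whose order grows with the multiplicity. Recently, a superlinear homotopy endgame for polynomial systems of corank one was given in [9].

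On the other hand, the limits on the order found by Brent, Winograd and Wolfe [10], and the recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [11,12], concern regular roots. We know of no earlier limit, valid for arbitrary methods, that tends to 1 as the multiplicity grows.

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$, $n\ge2$, be real analytic on an open set, with $F(\bar x)=0$ and $\operatorname{rank}J_F(\bar x)\ge n-1$. After reordering the equations and the unknowns, we can write
$$x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1},\qquad F=(f,G),\qquad \det G_\xi(\bar x)\ne0. \tag{1}$$
We call $t$ the *abscissa* of $x$. Near $\bar x=(\bar t,\bar\xi)$, the equations $G=0$ define an analytic curve $\Gamma(t)=(t,\gamma(t))$, and we put $g(t)=f(\Gamma(t))$. The symbol $\|\cdot\|$ denotes the maximum norm.

**Definition 1.1.** The root $\bar x$ is of *type* $\mu$ if $g$ has a zero of finite order $\mu$ at $\bar t$.

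The number $\mu$ is the usual multiplicity, that is, the dimension of the local algebra of $F$ at $\bar x$, so it does not depend on the splitting (1). Roots of type 1 are regular, and those of type $\mu\ge2$ have corank one.

**Definition 1.2.** An *evaluation* at $x$ returns $F(x)$ and $J_F(x)$, or the answer "undefined" if $x\notin D$. A *method* is any deterministic rule that uses the starting point and all previous answers to choose the next evaluation point, and that names an approximation $w^{(T)}$ after the $T$th evaluation. Its *order per evaluation*, from a given starting point, is
$$\liminf_{T\to\infty}\left(\max\{1,-\ln\|w^{(T)}-\bar x\|\}\right)^{1/T}.$$
An *iteration without memory* with $N$ evaluations is the map $x\mapsto\Phi(x)=w^{(N)}$ obtained by starting a method at $x$. It is *superlinear* at $\bar x$ if $\|\Phi(x)-\bar x\|=o(\|x-\bar x\|)$ as $x\to\bar x$.

Arithmetic is exact and free, memory is unlimited, and the rules need not be continuous. Repeating an iteration of order $k$ with $N$ evaluations gives order at least $k^{1/N}$ per evaluation.

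We denote by $R(n,\mu)$ the supremum of the numbers $r$ for which some method has order per evaluation at least $r$ at every root of type $\mu$ in dimension $n$, from all starting points of a neighborhood of the root. The neighborhood may depend on $F$. We denote by $N_{\min}(n,\mu)$ the least number of evaluations of an iteration without memory that is superlinear at every such root. In both definitions the method may depend on $n$ and $\mu$.

Finally, let $\beta_n$ be the solution greater than 2 of $\beta^{n-1}=2\beta^{n-2}+1$. Then $\beta_2=3$, $\beta_3=1+\sqrt2$ and $\beta_n\le2+2^{2-n}$.

**Theorem 1.1.** *For real analytic systems and deterministic methods as above, the following estimates hold as $\mu\to\infty$, uniformly in $n\ge2$:*
$$(\ln2-o(1))\frac{\ln\ln\mu}{\ln\mu}\le\ln R(n,\mu)\le(\ln\beta_n+o(1))\frac{\ln\ln\mu}{\ln\mu},$$
$$\log_{\beta_n}\mu-O(\ln\ln\mu)\le N_{\min}(n,\mu)\le\lceil\log_2\mu\rceil+7.$$
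*For two equations,*
$$\ln R(2,\mu)\sim\frac{\ln\ln\mu}{\log_3\mu},\qquad N_{\min}(2,\mu)\sim\log_3\mu.$$
*The lower estimates for $R(n,\mu)$ are achieved by methods that are not told $\mu$.*

For $n\ge3$ the exact leading constant remains undetermined, within an interval of length at most $2^{1-n}$.

In Section 2 we construct the methods. Each composition with Newton's method doubles the multiplicity that they can treat. In Section 3 we prove the limits for arbitrary methods, even when derivatives up to any fixed order are available. Section 4 contains some examples.

## 2. Construction of the method and convergence analysis

The method approaches the curve $\Gamma$ by solving the regular system $G(t,\cdot)=0$, and then applies inverse interpolation to $g/g'$. Reduction to a curve followed by a scalar method for multiple zeros is also the approach of [7]. Inverse interpolation and increments of Steffensen's type are classical [2]. What we add is a placement of the nodes for which only the first one has a cost that depends on $\mu$.

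A *corrector of order $p$* is a procedure that maps each point $(t,\xi)$ near $\bar x$ to a point $M(t,\xi)$ with the same abscissa, such that
$$\|M(t,\xi)-\Gamma(t)\|\le C\|\xi-\gamma(t)\|^p,$$
with $C$ independent of $(t,\xi)$.

**Lemma 2.1** (See [2]). *For every $L\ge1$ there is a corrector of order $2^L$ that uses at most $L$ evaluations, the first one at $(t,\xi)$. If $n=2$, there is such a corrector of order $2\cdot3^{L-1}$.*

**Proof.** For the first assertion, apply $L$ Newton steps to $G(t,\cdot)=0$. The constants are uniform in $t$ because $G_\xi^{-1}$ and the second derivatives of $G$ are bounded near $\bar x$.

For $n=2$, let $\varphi_t$ be the local inverse of $G(t,\cdot)$, so that $\varphi_t(0)=\gamma(t)$. Put $\xi_0=\xi$ and $r_i=G(t,\xi_i)$, and stop if $r_i=0$. Otherwise, let $\xi_{i+1}$ be the value at 0 of the Hermite interpolant of $\varphi_t$ with double nodes $r_0,\dots,r_i$. The remainder formula gives
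$$\xi_{i+1}-\gamma(t)=O(r_0^2\cdots r_i^2),$$
uniformly in $t$. In particular $|r_{i+1}|<|r_i|$, so the nodes are distinct. The orders satisfy $m_0=1$ and $m_{i+1}=2(m_0+\dots+m_i)$, whence $m_L=2\cdot3^{L-1}$. $\square$

Let $k\ge2$ be the desired order and let $\mu$ be an upper bound for the multiplicity. Given $x$, we take for $G_\xi$ an $(n-1)\times(n-1)$ submatrix of $J_F(x)$ whose determinant has the largest modulus. Let $M_1$ and $M_2$ be correctors of orders at least $\mu k(k+1)$ and $k+1$, respectively. We first compute
$$y_0=(t,\xi_0)=M_1(x),\qquad\delta=|f(y_0)|.$$
If $\|G(y_0)\|\ge\delta^{k+1}$, we set $\Phi(x)=y_0$. Otherwise, we set
$$
\begin{aligned}
y_j&=M_2(t+j\delta,\xi_0),&&j=1,\dots,k-1,\\
\sigma_j&=\text{abscissa of }J_F(y_j)^{-1}F(y_j),&&j=0,\dots,k-1,\\
\Phi(x)&=\sum_{j=0}^{k-1}y_j\prod_{i\ne j}\frac{\sigma_i}{\sigma_i-\sigma_j}.
\end{aligned}\tag{2}
$$

**Theorem 2.1.** *Let $\bar x$ be a root of type $\nu$, $1\le\nu\le\mu$, of a real analytic system. Then $\Phi$ is well defined on a neighborhood of $\bar x$, and $\|\Phi(x)-\bar x\|=O(\|x-\bar x\|^k)$.*

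**Proof.** For $x$ near $\bar x$, the selected submatrix is nonsingular at $\bar x$. There are finitely many selections, so it suffices to consider one of them. We put $e=\|x-\bar x\|$ and $\varepsilon=|t-\bar t|\le e$, and write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. Then
$$\|G(y_0)\|\asymp\|y_0-\Gamma(t)\|=O(e^{\mu k(k+1)}),\qquad|g(t)|=\delta+O(\|G(y_0)\|),\qquad|g(t)|\asymp\varepsilon^\nu. \tag{3}$$

If $\|G(y_0)\|\ge\delta^{k+1}$, then (3) gives $\delta=O(e^{\mu k})$ and $\varepsilon^\nu=O(e^{\mu k})$. Hence $\varepsilon=O(e^k)$ and $\|y_0-\bar x\|=O(e^k)$.

Now suppose that $\|G(y_0)\|<\delta^{k+1}$. Then $\delta>0$ and, since $\delta=O(e)$, (3) gives $\delta\asymp\varepsilon^\nu$. Put $t_j=t+j\delta$. As $\xi_0-\gamma(t_j)=O(\delta)$, we have
$$y_j=\Gamma(t_j)+O(\delta^{k+1}),\qquad j=0,\dots,k-1. \tag{4}$$
Moreover, $t_j-\bar t=O(\varepsilon)$ and $|g'(t_j)|\asymp\varepsilon^{\nu-1}$. This is clear for $\nu=1$, and for $\nu\ge2$ it follows from $\delta=o(\varepsilon)$. In particular, $1/g'(t_j)=O(1/\delta)$.

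The Schur complement $S=f_t-f_\xi G_\xi^{-1}G_t$ satisfies $S(\Gamma(t))=g'(t)$. By (4), $S(y_j)\ne0$, so $J_F(y_j)$ is nonsingular. With $\theta=g/g'$, block elimination gives
$$\sigma_j=\frac{f-f_\xi G_\xi^{-1}G}{S}(y_j)=\frac{g(t_j)+O(\delta^{k+1})}{g'(t_j)+O(\delta^{k+1})}=\theta(t_j)+O(\delta^k). \tag{5}$$

The function $\theta$ is analytic near $\bar t$, with $\theta(\bar t)=0$ and $\theta'(\bar t)=1/\nu$. Therefore $\Theta=\Gamma\circ\theta^{-1}$ is analytic near 0, and $\Theta(0)=\bar x$. From (4) and (5),
$$y_j=\Theta(\sigma_j)+O(\delta^k),\qquad\sigma_j=O(\varepsilon),\qquad|\sigma_i-\sigma_j|\asymp\delta\quad(i\ne j).$$

The last line of (2) is Lagrange's formula evaluated at 0, and its weights are $O((\varepsilon/\delta)^{k-1})$. With the exact data $\Theta(\sigma_j)$, its error would be $O(|\sigma_0\cdots\sigma_{k-1}|)=O(\varepsilon^k)$. The errors in the data add $O(\delta\varepsilon^{k-1})=O(\varepsilon^k)$. $\square$

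With Newton correctors, the number of evaluations of $\Phi$ is at most
$$N_k=\lceil\log_2(\mu k(k+1))\rceil+1+(k-1)\bigl(\lceil\log_2(k+1)\rceil+1\bigr)=\log_2\mu+O(k\ln k). \tag{6}$$
In particular, $N_2\le\lceil\log_2\mu\rceil+7$. For $n=2$, the second corrector of Lemma 2.1 gives instead $N_k=\log_3\mu+O(k\ln k)$ and $N_2\le\lceil\log_3\mu\rceil+6$.

**Corollary 2.1.** *Let $b=3$ if $n=2$, and $b=2$ otherwise. There is one method, which is not told the multiplicity, whose order per evaluation at every root of type $\mu$, from all sufficiently close starting points, is at least*
$$\exp\left((1-o(1))\frac{\ln\ln\mu}{\log_b\mu}\right),\qquad\mu\to\infty.$$

**Proof.** Suppose first that $\mu$ is known. We iterate $\Phi$ with $k=\lfloor\ln\mu/(\ln\ln\mu)^2\rfloor$ for large $\mu$, and with $k=2$ for the remaining values. Then $\ln k\sim\ln\ln\mu$ and $N_k\sim\log_b\mu$, so $k^{1/N_k}$ has the stated form.

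To find $\mu$, we add a preliminary stage. From the starting point, we apply Newton's method to $G(t,\cdot)=0$ until a point $y_0$ satisfies $\|G(y_0)\|<|f(y_0)|^3$. If this never happens, then $g(t)=0$, so $t=\bar t$. In that case the Newton iterates converge to $\bar x$ with order at least $2\ge k^{1/N_k}$ per evaluation.

Otherwise, we compute $\sigma_0$ and $\sigma_1$ by (2), with $k=2$ and $\delta=|f(y_0)|$. The derivation of (5) used only that $y_0$ is near $\bar x$ and that $\|G(y_0)\|<\delta^{k+1}$. Hence
$$\frac{\delta}{\sigma_1-\sigma_0}=\mu+O(|t-\bar t|),$$
and rounding gives $\mu$ if the starting point is close enough. We then proceed as in the first paragraph. Finitely many additional evaluations do not change the order. $\square$

Let us note that the schemes of [1], applied to $G(t,\cdot)=0$, are also correctors, because their iteration functions are analytic in $(t,\xi)$. For instance, RNM has efficiency index $I=5^{1/(2n+2n^2)}$ at regular roots. If $M_1$ and $M_2$ consist of RNM steps, the same choice of $k$ gives the index $I^{(1+o(1))\ln\ln\mu/\ln\mu}$ at roots of type $\mu$. We now show that a factor of this size in the exponent cannot be avoided.

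## 3. Limits on the order of arbitrary methods

In this section an evaluation returns all partial derivatives of $F$ of orders $0,\dots,q-1$, where $q\ge2$ is fixed. Definition 1.2 is the case $q=2$. Two maps *agree* at a point if these derivatives coincide there.

We put $d=n-1$ and denote by $\beta$ the solution greater than $q$ of $\beta^d=q\beta^{d-1}+1$. We fix integers $N\ge1$ and $\mu$, and define $P$, so that
$$\mu\ge17q^2N\beta^N,\qquad P=3qN+2. \tag{7}$$
The letter $C$ stands for positive constants that depend only on $n,q,N,\mu$.

For a real power series, let $\|\cdot\|_*$ be the sum of the moduli of its coefficients, summed also over components in the vector case. This norm is submultiplicative. A series of norm $\kappa$ is analytic and bounded by $\kappa$ on the open complex unit polydisc. It is $\kappa$-Lipschitz on the polydisc of radius $1/2$, because $j2^{1-j}\le1$ for every integer $j\ge1$.

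On $D=(-1,1)^n$ we consider the systems
$$F(t,\xi)=\bigl(v(t)^\mu+\lambda(t,\xi)\cdot u(t,\xi),\ u(t,\xi)\bigr), \tag{8}$$
where $v$ is scalar and $u,\lambda$ take values in $\mathbb R^d$. The *size* of the triple $(u,v,\lambda)$ is $\|u-\xi\|_*+\|v-t\|_*+\|\lambda\|_*$.

If the size is at most $1/10$, the map $x\mapsto x-(v(t),u(x))$ sends $D$ into $[-1/10,1/10]^n$ and is a contraction there. So $F$ has exactly one zero in $D$, and its abscissa is the only zero of $v$ in $(-1,1)$. At this point $u_\xi$ is nonsingular and $v'\ne0$. Since $g=v^\mu$, the root is of type $\mu$.

The idea is that $N$ evaluations cannot come very close to the curve $u=0$ near the root. Away from this curve, a change of $v^\mu$ can be concealed by a change of $\lambda$. The first lemma keeps the evaluations away from the curve. For $d=1$ it is essentially the argument of [10], and the use of hyperplanes follows the resisting oracles of [13]. We write $|\cdot|_2$ for the Euclidean norm.

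**Lemma 3.1.** *Let $\eta>0$ be sufficiently small in terms of $d,q,N$. Suppose that at most $N$ points $\zeta_j\in[-2,2]^d$ are presented one after another. An evaluation at each point can be answered before the next point is presented, in such a way that, whenever the process stops, all the answers are those of a polynomial map $U:\mathbb R^d\to\mathbb R^d$ of degree at most $qN$ with*
$$\|U-\mathrm{id}\|_*\le C\eta,\qquad\prod_j|U(\zeta_j)|_2\ge C^{-1}\eta^{2(\beta^N-1)}.$$

**Proof.** Let $S_j$ be the set of positive integers among $j-1,\ j-1-d,\ j-1-2d,\dots$, and define
$$a_j=1+q\sum_{i\in S_j}a_i.$$
Then $a_1=1\le\beta-1$ and $a_j>2a_{j-1}$. The equation for $\beta$ gives $q\sum_{i\in S_j}\beta^i\le\beta^j$. So, by induction, $a_j\le1+\beta^j-q\le\beta^j-1$ for $j\ge2$. Consequently,
$$a_1+\dots+a_N\le2(\beta^N-1). \tag{9}$$

We start from $U_0=\mathrm{id}$ and its zero $z_0=0$. When $\zeta_j$ is presented, we choose an affine function $\ell_j$, with gradient $e_j$ of Euclidean length 1, that vanishes at the points $\zeta_i$ with $j-d<i\le j$. This is possible because there are at most $d$ of them. We choose its sign so that $\ell_j(z_{j-1})\ge0$, and put
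$$z_j=z_{j-1}+\eta^{a_j}e_j,\qquad\psi_j=\prod_{i\in S_j}\ell_i^{\,q},\qquad U_j=U_{j-1}-\frac{\psi_j}{\psi_j(z_j)}\,U_{j-1}(z_j).$$
The answer at $\zeta_j$ is that of $U_j$. Since $\psi_j$ vanishes to order $q$ at $\zeta_1,\dots,\zeta_{j-1}$, the earlier answers are preserved.

For $\eta\le1/3$ and $i\le j$,
$$\ell_i(z_j)\ge\eta^{a_i}-\sum_{i<l\le j}\eta^{a_l}\ge\tfrac12\eta^{a_i}. \tag{10}$$
Thus $\psi_j(z_j)\ge C^{-1}\eta^{a_j-1}$, so $U_j$ is well defined and $U_j(z_j)=0$. Inductively, $\|U_{j-1}-\mathrm{id}\|_*\le C\eta$ gives $|U_{j-1}(z_j)|_2\le2\eta^{a_j}$. Since $\|\psi_j\|_*\le C$, it follows that $\|U_j-U_{j-1}\|_*\le C\eta$.

Let $U$ be the last map and $z$ the last of the points $z_j$. By (10), $|\zeta_j-z|_2\ge\eta^{a_j}/2$. For small $\eta$, the map $U-\mathrm{id}$ is $1/2$-Lipschitz on $[-2,2]^d$ in the Euclidean norm. Hence $|U(\zeta_j)|_2\ge\eta^{a_j}/4$, and (9) completes the proof. $\square$

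The next lemma moves the multiple root after $N$ evaluations, without changing any answer.

**Lemma 3.2.** *Under (7), there is a constant $K\ge100$, depending only on $n,q,N,\mu$, with the following property. Let $(u,v,\lambda)$ be a polynomial triple of size at most $1/20$, let $F$ be its system (8), and let $\tau$ be the zero of $v$. Let $X$ be a list of $m$ points of $D$, with abscissas $t_1,\dots,t_m$, and suppose that*
$$0<\rho\le K^{-m-1},\qquad\prod_{i=1}^m|t-t_i|\ge\rho^{2N}\quad\text{for all }t\in[\tau-\rho,\tau+\rho]. \tag{11}$$
*Then, for every deterministic rule that makes $N$ evaluations and names $N$ approximations, there is a polynomial triple $(u^+,v^+,\lambda^+)$, with system $F^+$ and with $v^+(\tau^+)=0$, such that:*

(a) *$F^+$ agrees with $F$ at the points of $X$;*

(b) *$\|u^+-u\|_*\le\rho^P$ and $\|v^+-v\|_*+\|\lambda^+-\lambda\|_*\le\rho$;*

(c) *$4\rho^P\le\tau^+-\tau\le(8N+4)\rho^P\le\rho/2$;*

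(d) *when the rule is run on $F^+$, the abscissas of its evaluation points and approximations are at distance at least $2\rho^P$ from $\tau^+$.*

**Proof.** We take $K$ so large that $C2^{qm}\rho\le1/2$ for each of the finitely many constants $C$ below, that the last inequality in (c) holds, and that Lemma 3.1 applies to
$$\eta=\rho^B,\qquad B=7qN+3.$$
Requests outside $D$ receive their fixed answer and are otherwise ignored.

*Step 1: answering the evaluations.* We classify each new point as *near* or *far* by means of an interval $(a,b)$, initially $(\rho/2,\rho)$. Let $r$ be the distance from the abscissa of the point to $\tau$. If $r\le(a+b)/2$, the point is near and $a$ is replaced by $\max\{a,r\}$. Otherwise, it is far and $b$ is replaced by $\min\{b,r\}$.

At a far point we answer according to $F$. At a near point $x_j$, we present $\zeta_j=u(x_j)$ to Lemma 3.1 and answer according to
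$$\bigl(v^\mu+\lambda\cdot(U\circ u),\ U\circ u\bigr).$$
By the chain rule, this requires only the answer for $U$ at $\zeta_j$. After the $N$ evaluations, the map $U$ and the $N$ approximations are fixed.

*Step 2: an interpolation estimate.* At the end, $b-a\ge2^{-N-1}\rho$, the near points have $r\le a$, and the far points have $r\ge b$. Let $\Delta$ be the closed complex disc with center $\tau$ and radius $(a+b)/2\in[\rho/2,\rho]$. The near abscissas lie inside $\Delta$ and the far ones outside, all at distance at least $2^{-N-2}\rho$ from its boundary.

Let $\omega(t)$ be the product of the factors $(t-t')^q$ over the abscissas $t'$ of the points of $X$ and of the far points. By (11), and since $|z-t_i|\ge|\operatorname{Re}z-t_i|$,
$$\|\omega\|_*\le C2^{qm},\qquad|\omega|\ge C^{-1}\rho^{3qN}\quad\text{on }\Delta. \tag{12}$$

For $\varphi$ analytic on $\Delta$, let $H\varphi$ be its Hermite interpolant at the near abscissas, with multiplicity $q$ for each near point. If there are no near points, we put $H\varphi=0$. There are at most $qN$ nodes, so Cauchy's formula on $\partial\Delta$ bounds each divided difference by $C\rho^{-qN}\max_\Delta|\varphi|$. Newton's form of the interpolant then gives
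$$\|H\varphi\|_*\le C\rho^{-qN}\max_\Delta|\varphi|. \tag{13}$$
This estimate holds however close the near points are to one another.

*Step 3: a single system with these answers.* The polynomial $\chi=\omega\,H(1/\omega)$ vanishes to order $q$ at the abscissas of $X$ and of the far points, while $\chi-1$ vanishes to order $q$ at the near abscissas. We define
$$u^+=u+\chi(t)\,(U\circ u-u).$$
By (12), (13) and Lemma 3.1,
$$\|u^+-u\|_*\le C2^{qm}\rho^{B-4qN}=C2^{qm}\rho^{P+1}\le\rho^P.$$
The system $\widetilde F$ of the triple $(u^+,v,\lambda)$ agrees with $F$ on $X$ and gives all the answers of Step 1.

*Step 4: moving the root.* Consider the $2N+1$ numbers $\tau+4i\rho^P$, $1\le i\le2N+1$. Each of the at most $2N$ abscissas of the new points and approximations is at distance less than $2\rho^P$ from at most one of them. So one of these numbers, $\tau^+$, is at distance at least $2\rho^P$ from all those abscissas. It satisfies (c) and belongs to $\Delta$. We put
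$$v^+=v+c\,\omega,\qquad c=-v(\tau^+)/\omega(\tau^+).$$
By (12), $|c|\le C\rho^{P-3qN}=C\rho^2$, and hence $\|v^+-v\|_*\le\rho/2$.

On $\Delta$, both $|v|$ and $|v^+|$ are at most $2\rho$. Therefore the polynomial
$$Q=\frac{(v^+)^\mu-v^\mu}{\omega}=c\sum_{i=0}^{\mu-1}(v^+)^iv^{\mu-1-i}$$
satisfies $|Q|\le C\rho^\mu$ on $\Delta$, and (13) gives
$$\|HQ\|_*\le C\rho^{\mu-qN}. \tag{14}$$

*Step 5: concealing the move.* For each near point $x_j$, let $y_j=u^+(x_j)=U(\zeta_j)$, so that $0<|y_j|_2\le C$. The polynomial
$$\pi(y)=\prod_{j\ \mathrm{near}}\left(1-\frac{y_j\cdot y}{|y_j|_2^2}\right)^q,\qquad y\in\mathbb R^d,$$
has degree at most $qN$, and $\pi(0)=1$. By Lemma 3.1, $\|\pi\|_*\le C\eta^{-2q(\beta^N-1)}$. Factoring one variable out of each nonconstant monomial and substituting $y=u^+$, we obtain a polynomial vector $\Lambda$ with
$$\pi\circ u^+=1-\Lambda\cdot u^+,\qquad\|\Lambda\|_*\le C\rho^{-2qB(\beta^N-1)}. \tag{15}$$

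We define $\lambda^+=\lambda-\omega\,(HQ)\,\Lambda$. Since $2qB\le17q^2N$, condition (7) gives $\mu\ge2qB\beta^N$. Then, by (12), (14) and (15),
$$\|\lambda^+-\lambda\|_*\le C2^{qm}\rho^{2qB-qN}\le C2^{qm}\rho^2\le\rho/2,$$
which completes the proof of (b).

The systems $F^+$ and $\widetilde F$ differ only in their first component, by
$$(v^+)^\mu-v^\mu-\omega\,(HQ)\,\Lambda\cdot u^+=\omega\,\bigl[(Q-HQ)+(HQ)\,(\pi\circ u^+)\bigr].$$
The factor $\omega$ vanishes to order $q$ on $X$ and at the far points. Both terms in the bracket vanish to order $q$ at the near points. So $F^+$ agrees with $\widetilde F$ at all these points, which proves (a). It also shows that the rule, when run on $F^+$, receives exactly the answers of Step 1. Thus (d) follows from the choice of $\tau^+$. $\square$

**Theorem 3.1.** *Let $n\ge2$, let evaluations return the derivatives of order less than $q$, and suppose that $\mu\ge17q^2N\beta^N$.*

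(a) *For every deterministic method there is a real analytic $F$ on $(-1,1)^n$, whose only zero is of type $\mu$, such that the order per evaluation is at most $(3qN+2)^{1/N}$ from every starting point of the cube with rational coordinates.*

(b) *For every deterministic iteration $\Phi$ without memory with at most $N$ evaluations, there are such an $F$, with zero $\bar x$, and points $z_l\ne\bar x$ tending to $\bar x$, for which*
$$\|\Phi(z_l)-\bar x\|\ge\frac{\|z_l-\bar x\|}{8N+5}.$$

**Proof.** We start from the triple $(u_0,v_0,\lambda_0)=(\xi,t,0)$ and the empty list, and put $\rho_l=K^{-P^l}$. In phase $l=0,1,\dots$ we apply Lemma 3.2 with $\rho=\rho_l$ to a rule specified below. This produces $(u_{l+1},v_{l+1},\lambda_{l+1})$, and we append the new evaluation points in $D$ to $X$. Let $\tau_l$ be the zero of $v_l$, and let $I_l=[\tau_l-\rho_l,\tau_l+\rho_l]$.

We check that the hypotheses of the lemma persist. All the sizes are at most $\sum_l(\rho_l+\rho_{l+1})\le4/K<1/20$. At the start of phase $l$ we have $m+1\le lN+1\le P^l$, which gives the first condition in (11). By Lemma 3.2(c), $I_{l+1}\subseteq I_l$. By Lemma 3.2(d), the enlarged product in (11) is at least $\rho_l^{2N}\rho_{l+1}^N\ge\rho_{l+1}^{2N}$ on $I_{l+1}$.

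The triples converge in $\|\cdot\|_*$ to a triple $(u,v,\lambda)$ of size at most $1/20$. Its system $F$ has a unique zero $\bar x=(\bar t,\bar\xi)$, which is of type $\mu$, and $\bar t=\lim\tau_l$ belongs to every $I_l$. Derivatives converge at every point of $D$, so $F$ gives all the answers of all the phases. Every approximation $w$ named in phase $l$ satisfies
$$\|w-\bar x\|\ge\rho_{l+1}. \tag{16}$$

For (a), consider the countably many runs of the method from the rational points of $D$. We divide the phases into consecutive blocks of lengths $1!,2!,3!,\dots$ and assign the blocks to the runs, so that every run receives infinitely many. In each phase, the rule continues the corresponding run for $N$ further evaluations.

Fix a run, and consider the end of one of its blocks. Suppose that $l$ phases have been completed, of which $l'$ belong to this run. By (16),
$$-\ln\|w^{(l'N)}-\bar x\|\le P^l\ln K.$$
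Along these blocks $l'/l\to1$. Hence the order per evaluation of the run is at most $P^{1/N}$.

For (b), the rule of phase $l$ computes $\Phi(z_l)$, where $z_l=(\tau_l,\xi_l)$ is the zero of the $l$th system. Lemma 3.2(c) and $\bar t\in I_{l+1}$ give
$$3\rho_{l+1}\le\bar t-\tau_l\le(8N+5)\rho_{l+1}.$$
Moreover, $u(\bar x)=u_l(z_l)=0$ and $\|u-u_l\|_*\le2\rho_{l+1}$, so
$$\|\bar\xi-\xi_l\|\le\tfrac1{10}\|\bar x-z_l\|+2\rho_{l+1}.$$
Therefore $0<\|z_l-\bar x\|\le(8N+5)\rho_{l+1}$, and (16) completes the proof. $\square$

**Proof of Theorem 1.1.** The lower estimates for $R(n,\mu)$ are Corollary 2.1. The upper estimates for $N_{\min}(n,\mu)$ follow from Theorem 2.1 with $k=2$.

For the other inequalities, take $q=2$, so that $\beta=\beta_n$, and let $N$ be the largest integer with $68N\beta_n^N\le\mu$. Since $2<\beta_n\le3$, we have $N=\log_{\beta_n}\mu-O(\ln\ln\mu)$, uniformly in $n$. Every neighborhood of a root contains rational points, so Theorem 3.1 gives
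$$\ln R(n,\mu)\le\frac{\ln(6N+2)}{N}=(\ln\beta_n+o(1))\frac{\ln\ln\mu}{\ln\mu},\qquad N_{\min}(n,\mu)>N.$$
For $n=2$ we have $\beta_2=3$, and the upper and lower estimates have the same leading terms. $\square$

The efficiency index used in [1] charges $n$ for a value of $F$ and $n^2$ for a Jacobian matrix. For methods that request complete values and complete matrices, the best order per unit of this cost at roots of type $\mu$ lies between $R(n,\mu)^{1/(n+n^2)}$ and $R(n,\mu)^{1/n}$. So, for each fixed $n\ge2$, the optimal index is $1+\Theta(\ln\ln\mu/\ln\mu)$. No choice of nodes, of compositions, or of linear combinations of Jacobian matrices changes this rate.

## 4. Examples

The values in this section come from the preceding formulas and from [1]. No new floating point experiments are reported.

(a) Test problem (f) of [1] is
$$F(x_1,x_2)=(3x_1^2+e^{x_2}\sin x_2-3,\ x_1x_2-\sin x_2),\qquad\bar x=(1,0)^T.$$
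Taking $t=x_2$ and the first component as $G$, we find $\gamma(t)=1-t/6+O(t^2)$ and $g(t)=-t^2/6+O(t^3)$. So the root is of type 2.

On the model equation $t^2=0$, Newton's method, MP, NM and RNM multiply the error by $1/2$, $1/3$, $1/6$ and $2/9$. To gain 100 digits they need about 332, 210, 129 and 153 iterations, close to the counts 331, 211, 130 and 156 reported in [1]. By Theorem 2.1 and (6), iteration (2) has order 2 with 8 evaluations, from every sufficiently close starting point. Our counts are not optimized for double roots, for which specialized schemes exist [3–5].

(b) The quadratic system
$$x_i^2-x_{i+1}=0\quad(i=1,\dots,n-1),\qquad x_n^2=0$$
has $g(t)=t^{2^n}$, with $t=x_1$. So the multiplicity of a root of corank one can be exponential in the size of the system. At any root of this type, iteration (2) has order 2 with $n+7$ evaluations and uses no derivative beyond the first.

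**Table 1.** Bound (6) on the evaluations per iteration, with Newton correctors.

| Order $k$ | $\mu=2$ | $\mu=16$ | $\mu=1024$ | $\mu=2^j$ |
|---|---|---|---|---|
| 2 | 8 | 11 | 17 | $j+7$ |
| 3 | 12 | 15 | 21 | $j+11$ |
| 7 | 32 | 35 | 41 | $j+31$ |

Table 1 shows that the multiplicity adds the same cost to every order. This is why higher orders become more efficient as $\mu$ grows.

These counts ignore the cost of precision. The corrections in (4) are accurate to $O(\delta^{k+1})$, so an implementation needs multiprecision arithmetic. The limits of Section 3 are informative only for large $\mu$. They also concern analytic systems in general: a polynomial system of known degree is determined by finitely many evaluations, so no such limit on the order per evaluation holds for that class.
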